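# Hypothesis Testing under Distribution-Free Mutual Information Privacy Constraints: The Exact Leakage in the High Privacy Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis test is designed for a list of candidate distributions, but respondents need privacy even when no candidate is true. This work asks how small a trusted curator can make the mutual information (MI) between $n$ i.i.d. records and the published outcome of a test, in the worst case over all source distributions on a finite alphabet. The test decides between two groups of compact convex hypotheses, $m$ in total, separated by Bhattacharyya angle $\omega$. If the error probability $\delta$ vanishes and $\ln(m/\delta)=o(n\omega^2)$, the least leakage is $(1+o(1))\,\pi^2/(8n\omega^2)$ nats for the whole dataset, uniformly over alphabets and hypotheses. It is attained by randomizing maximum likelihood estimates taken along Hellinger arcs. In the same regime, naming the true hypothesis costs asymptotically at most four times as much as separating the closest pair. For fixed simple hypotheses, we also determine the exact trade-off between the leakage and the error exponents of a binary decision.

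**Index Terms.** Hypothesis testing, privacy mechanism, mutual information, Bhattacharyya angle, error exponents, leave-one-out stability.

## I. Introduction

A published statistical conclusion should say much about a population and little about the people who were sampled. Liao, Sankar, Tan and Calmon [1] formalized this goal for hypothesis testing. They randomize each record separately and maximize an error exponent, subject to one MI constraint for each hypothesis.

These constraints protect the respondents only if some hypothesis is true. The limitation is severe when the mechanism may act on the whole dataset. An unrandomized likelihood ratio test has exponentially small leakage under each hypothesis, since its output is then almost constant. Yet under some distribution between the hypotheses, its output is a fair bit determined by the data, and the entire bit is leakage.

We therefore ask: *how much must a test reveal about its data if the MI constraint has to hold for every source distribution?* With a trusted curator, the answer has a closed form that depends on the hypotheses through a single angle.

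### A. Our Contributions

1. For a binary decision between groups of compact convex hypotheses, we give finite-sample upper and lower bounds on the least leakage (Theorem 1). They do not involve the alphabet size, and they agree in the leading constant when $\ln(m/\delta)=o(n\omega^2)$ and the errors stay away from $1/2$.

2. We show that the maximum likelihood estimate along a Hellinger arc, clipped near the endpoints, is nearly as stable on every dataset as on data drawn from the arc itself (Proposition 1). This gives the asymptotically optimal mechanism. Noisy thresholds on additive statistics, including noisy likelihood ratio tests, can be worse by an unbounded factor (Proposition 2).

3. For fixed simple hypotheses and a binary decision, we find the error exponents attainable with total leakage $c/n$ (Theorem 2 and Corollary 2).

4. For two fixed simple hypotheses and any compact class of full-support distributions to be protected, the angle is replaced by a shortest path length within the class (Theorem 3).

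5. In the regime of item 1 with vanishing errors, identifying the true hypothesis costs asymptotically between one and four times as much as separating the closest pair (Theorem 4). We do not determine this last constant.

### B. Related Work

Our starting point is [1], which treats memoryless mechanisms and needs no trusted curator. Gilani et al. [2] study MI-private distributed testing with mechanisms that may have memory. Kazemi and Jog [3] study the information cost of testing in the blackboard model, measured under a fixed distribution. Worst-case MI between a sample and an output was studied for learning by Bassily et al. [4]. Feldman and Steinke [5] introduced the leave-one-out criterion that we use to bound it.

The closest results concern other distribution-free guarantees and hold up to constant factors. Canonne et al. [6] find the sample complexity of differentially private simple testing, using a noisy clamped log-likelihood ratio. For replicability [7], Aamand et al. [8] find the sample complexity of testing a coin, in which the costs of stability and of confidence add. Their lower bound chains distributions between the hypotheses, and it implies the order $1/(n\omega^2)$ for coins in our problem. We obtain the leading constant for MI, on every finite alphabet and for composite hypotheses.

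Our converse is a continuous chaining argument. Its local step bounds Fisher information by MI, in the spirit of Barnes and Özgür [9], with a Bernstein bound as in [5]. Tests between convex sets based on Hellinger affinity, and the use of Hellinger arcs to build them, go back to Le Cam and Birgé [10]; see also [11]. The example in Proposition 2 is of the dyadic kind used for quantization in [12]. To our knowledge, the stability bound in Proposition 1 and the exact leakage formulas are new.

### C. Notation

Logarithms are natural. The alphabet $\mathcal X$ has finite size $M$, and $\mathcal Q$ is the set of all distributions on it. For $\mathbf x\in\mathcal X^n$, deleting the $i$th record gives $\mathbf x_{-i}$. Relative entropy is $D(\cdot\|\cdot)$, and $d(\cdot\|\cdot)$ is its Bernoulli version. The Bhattacharyya angle
$$\angle(p,q)=\arccos\sum_x\sqrt{p(x)q(x)}$$
is the distance between $\sqrt p$ and $\sqrt q$ on the unit sphere. For compact sets, $\angle$ denotes the minimum over pairs. We write $\phi(g)=\arcsin\sqrt g$ and $\ell(g)=\ln\frac g{1-g}$.

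## II. Problem Formulation

### A. Hypothesis Testing

The records $X_1,\dots,X_n$ are i.i.d. with unknown distribution $q$. Hypothesis $H_k$ states that $q\in\mathcal C_k$, where $\mathcal C_1,\dots,\mathcal C_m\subseteq\mathcal Q$ are nonempty, compact and convex. It is *simple* if $\mathcal C_k=\{p_k\}$.

In a *binary decision*, the indices are split into nonempty groups $\mathcal K_0$ and $\mathcal K_1$, and the correct answer under $H_k$ is $b$ if $k\in\mathcal K_b$. The case $\mathcal K_0=\{1\}$ is the setting of [1] with one distinguished hypothesis. We assume
$$\omega=\min_{j\in\mathcal K_0,\ k\in\mathcal K_1}\angle(\mathcal C_j,\mathcal C_k)>0 .$$

### B. Privacy Considerations

A mechanism is a channel $W$ from $\mathcal X^n$ to a published output $Y$. Its leakage is
$$L(W)=\max_{q\in\mathcal Q}I_q(X^n;Y).\tag{1}$$
By data processing, we may take $Y$ to be the decision itself.

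If $W$ is also defined on $\mathcal X^{n-1}$, then for independent records
$$\sum_iI(X_i;Y)\le I(X^n;Y)\le\bar L(W):=\max_{\mathbf x}\sum_iD\big(W(\cdot|\mathbf x)\,\|\,W(\cdot|\mathbf x_{-i})\big).\tag{2}$$
The second inequality is from [5]. Both follow from the chain rule, because independence gives
$$I(X_i;Y)\le I(X_i;Y|X^{i-1})\le I(X_i;Y|X_{-i})\le \mathbb E\,D\big(W(\cdot|X^n)\|W(\cdot|X_{-i})\big).$$

### C. The Privacy-Utility Trade-off

Fix $\delta_0,\delta_1\in(0,1/2]$. The least leakage is
$$L_n^*=\inf\big\{L(W):\ \mathbb P_q(Y\ne b)\le\delta_b\ \text{ for all } b\in\{0,1\},\ k\in\mathcal K_b,\ q\in\mathcal C_k\big\},\tag{3}$$
with $\inf\emptyset=\infty$. Throughout,
$$T=n\omega^2,\qquad\delta=\min\{\delta_0,\delta_1\},\qquad\theta=\frac\pi2-\phi(\delta_0)-\phi(\delta_1).$$
Thus $\theta$ is the angle by which the output distributions must be separated.

## III. Stable Statistics in the High Privacy Regime

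Call a real function $Z$ on $\mathcal X^n\cup\mathcal X^{n-1}$ *$(h,\sigma)$-stable* if, for every $\mathbf x\in\mathcal X^n$,
$$\max_i|Z(\mathbf x)-Z(\mathbf x_{-i})|\le h,\qquad\sum_i\big(Z(\mathbf x)-Z(\mathbf x_{-i})\big)^2\le\sigma^2 .$$

In this section, $\omega$ is any number in $(0,\pi/2)$. Given $\psi:\mathcal X\to(0,\infty)$ and $0<a<\omega/2$, define the *arc estimate* by
$$r_t(x)=\sin(\omega-t)+\psi(x)\sin t,\qquad\hat t(\mathbf x)=\operatorname*{arg\,max}_{a\le t\le\omega-a}\sum_i\ln r_t(x_i).\tag{4}$$
For full-support $p_1,p_2$ at angle $\omega$, one can take $\psi=\sqrt{p_2/p_1}$. Then $\hat t$ is the clipped maximum likelihood estimate on the great-circle arc from $\sqrt{p_1}$ to $\sqrt{p_2}$.

**Proposition 1.** *Suppose $\xi=1/(na^2)<1/4$.*

1. *The arc estimate is $\left(\dfrac1{na},\ \dfrac1{2\sqrt n\,(1-4\xi)}\right)$-stable.*
2. *If $\mathbb E_q\psi\le\cos\omega$, then $\mathbb P_q(\hat t\ne a)\le e^{-na^2/2}$. If $\mathbb E_q[1/\psi]\le\cos\omega$, then $\mathbb P_q(\hat t\ne\omega-a)\le e^{-na^2/2}$.*
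3. *If $\mathcal C,\mathcal C'$ are compact and convex with $\angle(\mathcal C,\mathcal C')>\omega$, then some $\psi$ satisfies the first condition of part 2 on all of $\mathcal C$ and the second on all of $\mathcal C'$.*

The proof is in Appendix A. Its main point is that the score $u=\partial_t\ln r_t$ satisfies $\partial_tu=-(1+u^2)$. If the squared scores of a dataset sum to $V$, the log-likelihood therefore has curvature $n+V$. Deleting record $i$ moves the maximizer by about $|u(x_i)|/(n+V)$, and
$$\frac V{(n+V)^2}\le\frac1{4n}\qquad\text{for every }V\ge0.\tag{5}$$
Equality holds at $V=n$, the typical value for data drawn from the arc.

The next two lemmas, proved in Appendix B, combine stable statistics and turn them into mechanisms. For $\beta>0$, let $\operatorname{smax}_jZ_j=\beta^{-1}\ln\sum_je^{\beta Z_j}$ and $\operatorname{smin}_jZ_j=-\operatorname{smax}_j(-Z_j)$.

**Lemma 1.** *If finitely many statistics $Z_j$ are $(h,\sigma)$-stable, then $\operatorname{smax}_jZ_j$ and $\operatorname{smin}_jZ_j$ are $(h,e^{\beta h}\sigma)$-stable.*

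Given $v,\beta>0$, $z_0\in\mathbb R$ and $g_0\in(0,1)$, define an increasing bijection $G:\mathbb R\to(0,1)$ by
$$z-z_0=\frac{\phi(G(z))-\phi(g_0)}v+\frac{\ell(G(z))-\ell(g_0)}\beta.\tag{6}$$
For large $\beta$, this is a $\sin^2$ ramp with exponential tails.

**Lemma 2.** *If $Z$ is $(h,\sigma)$-stable and $w=G(Z)$, then for every $\mathbf x\in\mathcal X^n$,*
$$\sum_id\big(w(\mathbf x)\|w(\mathbf x_{-i})\big)\le2e^{\beta h}\sigma^2\min\Big\{v^2,\ \tfrac14\beta^2w(\mathbf x)\big(1-w(\mathbf x)\big)\Big\}.$$

## IV. Binary Hypothesis Testing in the High Privacy Regime

### A. Prescribed Error Probabilities

**Theorem 1.** *Let $\eta=\big(\ln(m/\delta)/T\big)^{1/3}$. If $T\ge1$, then*
$$\omega\sqrt{2nL_n^*}\ \ge\ \theta-\frac{3+\ln T}{T^{1/3}}.\tag{7}$$
*If $\eta<1/13$, then*
$$\omega\sqrt{2nL_n^*}\ \le\ \frac{\theta+2\eta}{1-13\eta}.\tag{8}$$
*In particular, along any sequence of problems with $\delta_0,\delta_1\to0$ and $\ln(m/\delta)=o(n\omega^2)$,*
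$$L_n^*=(1+o(1))\,\frac{\pi^2}{8n\omega^2}.$$

The proof is in Appendix C. For (7), we move the source at unit speed along the shortest arc between the groups. Leakage $\epsilon$ limits the angular speed of the output distribution to about $\sqrt{2n\epsilon}$, and the output must travel an angle $\theta$. For (8), the curator combines the pairwise arc estimates into one statistic $Z$ and publishes a bit with mean $G(Z)$.

**Remark 1.** The proof of (7) uses only the smallest quantity in (2), and the proof of (8) bounds the largest. All three measures therefore have the same optimal constant, and the mechanism also protects independent records that are not identically distributed. It is moreover $2\eta$-differentially private, since replacing a record changes its log-odds by at most $2\eta$.

**Corollary 1.** *Let $\delta_0=\delta_1=\delta\le1/4$, and let $n^*$ be the least $n$ with $L_n^*\le\epsilon$. Then $n^*=O\big((\epsilon^{-1}+\ln(m/\delta))/\omega^2\big)$ with a universal constant. As $\epsilon\ln(m/\delta)\to0$,*
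$$n^*=(1+o(1))\,\frac{\theta^2}{2\epsilon\omega^2},$$
*uniformly over alphabets and hypotheses.*

**Remark 2.** Let $w(\mathbf x)=W(1|\mathbf x)$. Pinsker's inequality gives $\operatorname{Var}_qw\le L(W)/2$. Hence two runs on independent samples, which compare $w$ with a shared uniform threshold, disagree with probability at most $\sqrt{L(W)}$. Corollary 1 thus gives $\rho$-replicable tests with $O((\rho^{-2}+\ln(m/\delta))/\omega^2)$ records. This extends the coin bound of [8] to groups of convex hypotheses.

The usual way to privatize a test does not attain Theorem 1. Call a mechanism *additive* if $W(1|\mathbf x)$ is a nondecreasing function of $\sum_if(x_i)$ for some $f$, which may depend on $n$. This includes adding arbitrary independent noise to a clamped or unclamped log-likelihood ratio and then thresholding.

**Proposition 2.** *For two fixed simple hypotheses, let*
$$\omega_{\rm bit}=\max_{f:\mathcal X\to[0,1]}\big|\phi(\mathbb E_{p_2}f)-\phi(\mathbb E_{p_1}f)\big|.$$
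*Additive mechanisms $W_n$ with vanishing errors satisfy $\liminf nL(W_n)\ge\pi^2/(8\omega_{\rm bit}^2)$. For every $J\ge1$, there is a pair on $2J$ letters with $\omega^2/\omega_{\rm bit}^2\ge J/64$.*

The proof is in Appendix D.

### B. Prescribed Error Exponents

Fix simple hypotheses $p_1,\dots,p_m$ and exponents $E_1,\dots,E_m\ge0$. A sequence of mechanisms *attains* $\mathbf E=(E_k)$ if, for each $k$, its error probability under $p_k$ tends to zero and is at most $e^{-nE_k+o(n)}$. Put
$$\mathcal B_k(E)=\{q:D(q\|p_k)\le E\},\qquad\omega_{\mathbf E}=\min_{j\in\mathcal K_0,\,k\in\mathcal K_1}\angle\big(\mathcal B_j(E_j),\mathcal B_k(E_k)\big).$$

**Theorem 2.** *The infimum of $\limsup nL(W_n)$ over sequences attaining $\mathbf E$ is $\pi^2/(8\omega_{\mathbf E}^2)$, interpreted as $\infty$ if $\omega_{\mathbf E}=0$.*

Without privacy, the boundary of the exponent region is reached when balls from opposite groups touch [13]. Every interior point is therefore attainable with total leakage $O(1/n)$. For comparison, a fixed memoryless mechanism that permits the test has leakage (1) proportional to $n$.

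With one distinguished hypothesis, we obtain a private form of the Chernoff–Stein lemma.

**Corollary 2.** *Let $\mathcal K_0=\{1\}$, let $p_1$ have full support, and let $c>\pi^2/(8\omega^2)$. Among sequences with $\limsup nL(W_n)\le c$ and vanishing errors under $p_2,\dots,p_m$, the supremum of the error exponent under $p_1$ is*
$$\min_{k\ge2}\ \min\Big\{D(q\|p_1):\ \angle(q,p_k)\le\frac\pi{\sqrt{8c}}\Big\}.\tag{9}$$

The privacy constraint thus has the effect of inflating each alternative to a ball of angular radius $\pi/\sqrt{8c}$. Both results are proved in Appendix E.

### C. Protecting a Smaller Class of Sources

Fix two simple hypotheses and a compact set $\mathcal P$ of full-support distributions containing both. Define $L^*_{n,\mathcal P}$ as in (3), with the maximum in (1) restricted to $\mathcal P$. Let $\omega_{\mathcal P}$ be the infimum of the angular lengths of paths from $p_1$ to $p_2$ within $\mathcal P$. It is $\infty$ if no path has finite length.

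**Theorem 3.** *For fixed $\delta_0,\delta_1\in(0,1/2)$,*
$$\lim_{n\to\infty}nL^*_{n,\mathcal P}=\frac{\theta^2}{2\omega_{\mathcal P}^2}.$$

The proof is in Appendix F.

**Remark 3.** For the constraint list $\mathcal P=\{p_1,p_2\}$ of [1], the limit is zero. If $\mathcal P$ consists of the mixtures $q_\lambda=(1-\lambda)p_1+\lambda p_2$, then
$$\omega_{\mathcal P}=\frac12\int_0^1\Big(\sum_x\frac{(p_2(x)-p_1(x))^2}{q_\lambda(x)}\Big)^{1/2}d\lambda .$$
The score along this path is $(p_2-p_1)/q_\lambda$, which has the form of the optimal Euclidean perturbation in [1, Theorem 2]. That perturbation uses one value of $\lambda$, whereas the cost here accumulates over all of them.

## V. $m$-ary Hypothesis Testing in the High Privacy Regime

Now the output must equal $k$ with probability at least $1-\delta$ under every $q\in\mathcal C_k$, where $0<\delta\le1/2$. Let $L_n^{\rm id}$ be the infimum of the leakage of such mechanisms. In this section, $\omega=\min_{j\ne k}\angle(\mathcal C_j,\mathcal C_k)>0$, $T=n\omega^2$, and $\theta=\pi/2-2\phi(\delta)$.

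**Theorem 4.** *If $T\ge1$ and $\eta=(\ln(mT/\delta)/T)^{1/3}<1/18$, then*
$$\theta-\frac{3+\ln T}{T^{1/3}}\ \le\ \omega\sqrt{2nL_n^{\rm id}}\ \le\ \frac\pi{1-18\eta}.$$
*Thus, if $\delta\to0$ and $\ln(m/\delta)=o(T)$, all limit points of $n\omega^2L_n^{\rm id}$ lie in $[\pi^2/8,\ \pi^2/2]$.*

The proof is in Appendix G. The curator tests each hypothesis against the rest. On every dataset, all but at most one of these $m$ tests have an almost certain outcome, so only one contributes appreciably to the leakage.

**Remark 4.** The upper endpoint cannot be lowered below $\pi^2/4$. On $\{0,\dots,m\}$, let $p_k$ put mass $1-s$ on $0$ and mass $s$ on $k$. Under the point mass at $0$, some answer $k$ has probability at most $1/m$. Apply (7) to this point mass and $p_k$. Their angle is $\arcsin\sqrt s$, which is asymptotic to $\omega/\sqrt2$ as $s\to0$. Now let $n\to\infty$, and then $m\to\infty$ and $s,\delta\to0$.

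## VI. Numerical Results

The table evaluates Theorem 1 for the four Bernoulli pairs considered in [1], with errors that vanish subexponentially. The entries are limits. The remainders in (7) and (8) have not been optimized and are small only for large $T$.

| Bernoulli parameters | $\omega$ | $\lim nL_n^*$ (nats) |
|---|---|---|
| 0.55, 0.95 | 0.510 | 4.75 |
| 0.95, 0.05 | 1.120 | 0.984 |
| 0.50, 0.45 | 0.0501 | 492 |
| 0.10, 0.05 | 0.0962 | 133 |

## VII. Concluding Remarks

When MI privacy must hold for every source, a binary decision leaks $\theta^2/(2n\omega^2)$ nats to first order in the regime of Theorem 1. A single arc between the closest hypotheses forces this cost. By the stability of the arc estimate, protecting all other sources adds nothing to first order.

Two questions remain open. One is the true order of the remainder in Theorem 1. The other is the worst-case constant for identification, which we have placed between $\pi^2/4$ and $\pi^2/2$.

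## Appendix A: Proof of Proposition 1

*Part 1.* The score $u_t=\partial_tr_t/r_t$ is a weighted average of $\cot t$ and $-\cot(\omega-t)$. Hence $|u_t|\le1/a$ on $[a,\omega-a]$. Since $\partial_t^2r_t=-r_t$, we have $\partial_tu_t=-1-u_t^2$. The objective in (4) is therefore strictly concave on $[0,\omega]$.

Fix $\mathbf x$ and put
$$S(t)=\sum_iu_t(x_i),\qquad A(t)=-S'(t)=n+\sum_iu_t(x_i)^2 .$$
On $[a,\omega-a]$ we have $|A'|\le2A/a$.

Let $t_0=\hat t(\mathbf x)$, $t_i=\hat t(\mathbf x_{-i})$ and $\Delta_i=|t_i-t_0|$. The optimality conditions, which hold also at the endpoints, give
$$S(t_0)(t_i-t_0)\le0\le\big(S(t_i)-u_{t_i}(x_i)\big)(t_i-t_0).$$
If $A_i$ is the minimum of $A$ between $t_0$ and $t_i$, it follows that
$$A_i\Delta_i\le|u_{t_i}(x_i)|.\tag{10}$$
Since $A_i\ge n$, this yields $\Delta_i\le1/(na)$. Consequently $A_i\ge e^{-2\xi}A(t_0)\ge(1-2\xi)A(t_0)$.

As $a<1$, we also have $|\partial_tu_t|\le2/a^2\le2\xi A(t_0)$. Thus
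$$|u_{t_i}(x_i)|\le|u_{t_0}(x_i)|+2\xi A(t_0)\Delta_i .$$
Substituting both estimates into (10) gives $(1-4\xi)A(t_0)\Delta_i\le|u_{t_0}(x_i)|$. Square, sum over $i$, and apply (5) with $V=\sum_iu_{t_0}(x_i)^2$.

*Part 2.* If $\hat t>a$, concavity gives $\prod_ir_a(X_i)/r_0(X_i)\ge1$. When $\mathbb E_q\psi\le\cos\omega$,
$$\mathbb E_q\frac{r_a}{r_0}\le\frac{\sin(\omega-a)+\cos\omega\sin a}{\sin\omega}=\cos a\le e^{-a^2/2}.$$
Markov's inequality proves the first claim. The second follows in the same way from
$$\frac{r_{\omega-a}}{r_\omega}=\frac{\sin(\omega-a)+\psi^{-1}\sin a}{\sin\omega}.$$

*Part 3.* For fixed $q,q'$,
$$\inf_{\psi>0}\tfrac12\big(\mathbb E_q\psi+\mathbb E_{q'}[1/\psi]\big)=\cos\angle(q,q').$$
The expression is convex in $\psi$ and linear on the compact convex set $\mathcal C\times\mathcal C'$. By the minimax theorem, some $\psi$ makes the arithmetic mean of $\max_{\mathcal C}\mathbb E_q\psi$ and $\max_{\mathcal C'}\mathbb E_{q'}[1/\psi]$ smaller than $\cos\omega$. Rescaling $\psi$ makes both maxima equal to their geometric mean. ∎

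## Appendix B: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $Z=\operatorname{smax}_jZ_j$. Fix $\mathbf x$, let $\mu_j\propto e^{\beta Z_j(\mathbf x)}$ be probability weights, and put $\Delta_{ij}=Z_j(\mathbf x_{-i})-Z_j(\mathbf x)$. Then
$$Z(\mathbf x_{-i})-Z(\mathbf x)=\beta^{-1}\ln\sum_j\mu_je^{\beta\Delta_{ij}}\in[-h,h].$$
This quantity lies between $\sum_j\mu_j\Delta_{ij}$ and $\beta^{-1}\sum_j\mu_j(e^{\beta\Delta_{ij}}-1)$. Its square is therefore at most $e^{2\beta h}\sum_j\mu_j\Delta_{ij}^2$. The weights do not depend on $i$, so summing over $i$ proves the claim. Negation gives the result for $\operatorname{smin}$. ∎

*Lemma 2.* Regard $V=g(1-g)$ as a function of the log-odds $\ell$. Then $|d\ln V/d\ell|\le1$ and $d\phi/d\ell=\sqrt V/2$.

Take $g,g'\in(0,1)$ and put $\Delta=|\ell(g)-\ell(g')|$. Taylor's theorem for $\ln(1+e^\ell)$ and the mean value theorem give
$$d(g\|g')=\tfrac12V_1\Delta^2,\qquad\big(\phi(g)-\phi(g')\big)^2=\tfrac14V_2\Delta^2,$$
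where $V_1,V_2$ are values of $V$ at intermediate points. Hence
$$d(g\|g')\le2e^\Delta\min\Big\{\big(\phi(g)-\phi(g')\big)^2,\ \tfrac14g(1-g)\Delta^2\Big\}.$$
Both terms on the right of (6) increase with $z$. So $\phi\circ G$ is $v$-Lipschitz and $\ell\circ G$ is $\beta$-Lipschitz. Apply the last display to $g=w(\mathbf x)$ and $g'=w(\mathbf x_{-i})$, and sum over $i$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

We first bound the speed of the output distribution.

**Lemma 3.** *Let the records be i.i.d. with law $q$. Let $Y\in\{0,1\}$ have mean $g$ and satisfy $\sum_iI(X_i;Y)\le\epsilon$. Suppose $\mathbb E_qs=0$, $\mathbb E_qs^2=4$ and $|s|\le B$. With $v=\sqrt{2n\epsilon}$,*
$$\Gamma:=\sum_i\mathbb E[Ys(X_i)]\le\min\Big\{v,\ 2v\sqrt{g(1-g)}+\frac{Bv^2}{6n}\Big\}.$$

*Proof.* Pinsker's inequality gives $\operatorname{Var}\mathbb E[Y|X_i]\le I(X_i;Y)/2$. By Cauchy–Schwarz, $\Gamma\le\sum_i\sqrt{2I(X_i;Y)}\le v$.

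Under the product of the marginals of $X_i$ and $Y$, the variable $U=(Y-g)s(X_i)$ is centered, has variance $4g(1-g)$, and satisfies $|U|\le B$. Bernstein's bound [15] states that
$$\ln\mathbb Ee^{\lambda U}\le\frac{\lambda^2\operatorname{Var}U}{2(1-\lambda B/3)},\qquad0<\lambda<3/B .$$
Apply the Donsker–Varadhan inequality $\mathbb E_PF\le D(P\|Q)+\ln\mathbb E_Qe^F$ with $F=\lambda U$, where $P$ is the joint law and $Q$ the product law. Summing over $i$ gives
$$\lambda\Gamma\le\epsilon+\frac{2n\lambda^2g(1-g)}{1-\lambda B/3}.$$
With $1/\lambda=B/3+z$, this reads $\Gamma\le B\epsilon/3+\epsilon z+2ng(1-g)/z$. Take the infimum over $z>0$. ∎

For $\kappa>0$, define
$$\Phi_\kappa(g)=\int_0^g\frac{dy}{2\sqrt{y(1-y)}+\kappa}.$$
Substitute $y=\sin^2\alpha$, and use symmetry together with $\sin2\alpha\ge4\alpha/\pi$ on $[0,\pi/4]$. This gives
$$\Phi_\kappa(1-\delta_1)-\Phi_\kappa(\delta_0)\ge\theta-\int_0^{\pi/2}\frac{\kappa\,d\alpha}{\sin2\alpha+\kappa}\ge\theta-\frac\pi2\kappa\ln\Big(1+\frac1\kappa\Big).\tag{11}$$

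*Proof of (7).* Let $W$ be feasible, and put $v=\sqrt{2n\epsilon}$ with $\epsilon=\max_q\sum_iI_q(X_i;Y)\le L(W)$. We may assume $v\omega\le\pi/2$, since otherwise $v\omega>\theta$.

Choose $p$ from group $0$ and $p'$ from group $1$ at angle $\omega$, and define
$$\sqrt{q_t}=\frac{\sin(\omega-t)\sqrt p+\sin t\,\sqrt{p'}}{\sin\omega},\qquad0\le t\le\omega .$$
This is a unit-speed arc on the sphere, with constant support for $0<t<\omega$. On that support, the score $s_t=\partial_t\ln q_t$ has mean $0$ and variance $4$. It satisfies $|s_t|\le2/\tau$, where $\tau=\min\{t,\omega-t\}$.

Let $g(t)=\mathbb P_{q_t}(Y=1)$. Then $g'(t)=\sum_i\mathbb E_{q_t}[Ys_t(X_i)]$, so Lemma 3 gives
$$g'\le\min\Big\{v,\ 2v\sqrt{g(1-g)}+\frac{v^2}{3n\tau}\Big\}.$$
Hence $\frac d{dt}\Phi_\kappa(g(t))$ is at most $v$ where $\tau\ge v/(3n\kappa)$, and at most $v/\kappa$ elsewhere. Since $g(0)\le\delta_0$ and $g(\omega)\ge1-\delta_1$, integration and (11) yield
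$$\theta-\frac\pi2\kappa\ln\Big(1+\frac1\kappa\Big)\le v\omega+\frac{2v^2}{3n\kappa^2}\le v\omega+\frac{\pi^2}{6T\kappa^2}.$$
Take $\kappa=T^{-1/3}$. For $T\ge1$, we have $\frac{\pi^2}6+\frac\pi2\ln(1+T^{1/3})\le3+\ln T$, which proves (7). ∎

*Proof of (8).* The bound is continuous in $\omega$, and its hypothesis is a strict inequality. We may therefore decrease $\omega$ slightly and assume that all angles between the groups exceed it. Put $\Lambda=\ln(m/\delta)>1$ and
$$a=\eta\omega,\qquad h=\frac1{na},\qquad\beta=\frac\eta h .\tag{12}$$
Since $\eta^3T=\Lambda$, these choices give
$$na^2=\Lambda/\eta,\qquad\beta a=\Lambda,\qquad\xi\le\eta.\tag{13}$$

*The statistic.* For $j\in\mathcal K_0$ and $k\in\mathcal K_1$, let $\hat t_{jk}$ be the arc estimate that Proposition 1 supplies for $(\mathcal C_j,\mathcal C_k)$. Define
$$Z=\operatorname{smin}_{j\in\mathcal K_0}\operatorname{smax}_{k\in\mathcal K_1}\hat t_{jk}.$$
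By Proposition 1 and two applications of Lemma 1, $Z$ is $(h,\sigma)$-stable with
$$\sigma=\frac{e^{2\eta}}{2\sqrt n\,(1-4\eta)}.$$

The soft maximum lies above the maximum, and the soft minimum below the minimum, by at most $(\ln m)/\beta\le a$. So if $\hat t_{jk}=a$ for some $j$ and all $k$, then $Z\le2a$. If $\hat t_{jk}=\omega-a$ for some $k$ and all $j$, then $Z\ge\omega-2a$. By Proposition 1, the first event holds under group $0$ and the second under group $1$, except with probability at most
$$me^{-\Lambda/(2\eta)}\le\delta e^{1-1/(2\eta)}\le\eta\delta .$$

*The randomization.* Let $\alpha_b=\phi(\delta_b)\le\pi/4$, and set
$$g_0=\sin^2\big((1-\eta)\alpha_0\big),\qquad g_1=\cos^2\big((1-\eta)\alpha_1\big).$$
On $[0,\pi/4]$, $\sin$ is concave and $\sin^2$ is convex. Hence $(1-\eta)^2\delta_0\le g_0\le(1-\eta)\delta_0$, and likewise for $1-g_1$ and $\delta_1$. In particular, $|\ell(g_b)|\le\ln(2/\delta)\le\Lambda$. Also, $\theta':=\phi(g_1)-\phi(g_0)$ lies in $(0,\theta+2\eta]$.

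Define $G$ by (6) with $z_0=2a$ and $v=\theta'/(\omega-6a)$. Then $G(2a)=g_0$, and $G$ reaches $g_1$ no later than
$$2a+(\omega-6a)+2\Lambda/\beta=\omega-2a .$$
Publish $Y=1$ with probability $G(Z)$. The error under group $b$ is at most $(1-\eta)\delta_b+\eta\delta\le\delta_b$.

*The leakage.* Lemma 2 gives $\bar L\le2e^\eta\sigma^2v^2$. Therefore
$$\omega\sqrt{2n\bar L}\le\frac{(\theta+2\eta)\,e^{5\eta/2}}{(1-4\eta)(1-6\eta)}\le\frac{\theta+2\eta}{1-13\eta},$$
and (2) completes the proof. ∎

*Proof of Corollary 1.* If $T\ge C(\epsilon^{-1}+\ln(m/\delta))$ for a large universal $C$, then $\eta\le1/26$ and (8) gives $L_n^*\le\epsilon$.

For the second claim, note that $\theta\ge\pi/6$. Also, $L_n^*$ is nonincreasing in $n$, because records can be discarded. Fix $\gamma\in(0,1)$, and take integers $n_\pm$ nearest to $(1\pm\gamma)\theta^2/(2\epsilon\omega^2)$. For both, $T\to\infty$ and $\eta\to0$ uniformly. Theorem 1 then gives $L^*_{n_+}<\epsilon<L^*_{n_-}$ eventually. ∎

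## Appendix D: Proof of Proposition 2

A constant $f$ cannot give vanishing errors, so normalize $f$ to have minimum $0$ and maximum $1$. Let $\mu_k=\mathbb E_{p_k}f$, and put
$$\nu_1=\max\{\mu_1-n^{-1/3},0\},\qquad\nu_2=\min\{\mu_2+n^{-1/3},1\}.$$
Choose one letter with $f=0$ and one with $f=1$. Let $q_k$ be supported on these two letters, with $\mathbb E_{q_k}f=\nu_k$.

By Hoeffding's inequality, with probability tending to one, $\sum_if(X_i)$ under $q_1$ is at most an independent such sum under $p_1$. Monotonicity gives $\mathbb P_{q_1}(Y=1)\to0$. Similarly, $\mathbb P_{q_2}(Y=1)\to1$.

The angle $\omega_n=\angle(q_1,q_2)=|\phi(\nu_2)-\phi(\nu_1)|$ is at most $\omega_{\rm bit}+o(1)$. Vanishing errors force the affinity $\cos^n\omega_n$ of the product laws to zero, so $n\omega_n^2\to\infty$. Applying (7) to $q_1,q_2$ proves the first claim.

For the example, use letters $(j,s)$ with $1\le j\le J$ and $s=\pm1$. With a normalizing constant $b$, set
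$$p_1(j,s)=b4^j(1-s2^{-j}),\qquad p_2(j,s)=b4^j(1+s2^{-j}).$$
We use $y/2\le1-\sqrt{1-y}\le y$ on $[0,1]$. The lower bound gives $1-\cos\omega\ge Jb$.

Take $f:\mathcal X\to[0,1]$, and put $\mu=(\mu_1+\mu_2)/2$ and $\rho=|\mu_2-\mu_1|/2$. Replacing $f$ by $1-f$ if necessary, and discarding the trivial case, assume $0<\mu\le1/2$. Summing two geometric series gives
$$\rho\le\sum_j2^{-j}\min\{\mu,2b4^j\}\le4\sqrt{2b\mu}.$$
Therefore
$$1-\cos\big(\phi(\mu_2)-\phi(\mu_1)\big)\le\frac{\rho^2}\mu+\frac{\rho^2}{1-\mu}\le64b .$$
Data processing gives $\omega\ge\omega_{\rm bit}$, and $y^2/(1-\cos y)$ increases on $(0,\pi/2]$. Hence $\omega^2/\omega_{\rm bit}^2\ge J/64$. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 2

*Converse.* Suppose $W_n$ attains $\mathbf E$. Let $k\in\mathcal K_b$ and $D(q\|p_k)<R<E_k$. Then
$$\mathbb P_q(Y\ne b)\le e^{nR}\,\mathbb P_{p_k}(Y\ne b)+\mathbb P_q\Big(\sum_i\ln\frac{q(X_i)}{p_k(X_i)}>nR\Big)\to0 .$$
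By convexity, these $q$, together with $p_k$, are dense in $\mathcal B_k(E_k)$. So for every $\gamma>0$, the mechanisms distinguish, with vanishing errors, two fixed distributions at angle at most $\omega_{\mathbf E}+\gamma$. By (7),
$$\liminf nL(W_n)\ge\frac{\pi^2}{8(\omega_{\mathbf E}+\gamma)^2}.$$
Let $\gamma\to0$.

*Achievability.* Assume $\omega_{\mathbf E}>0$, and put $\mathcal C_k=\mathcal B_k(E_k+\gamma)$. By compactness, the angle $\omega_\gamma$ between the groups tends to $\omega_{\mathbf E}$ as $\gamma\downarrow0$. Fix $\gamma>0$ with $\omega_\gamma>0$. Theorem 1 with $\delta_0=\delta_1=(n+1)^{-M-2}$ gives an output $Y$ with leakage $(1+o(1))\pi^2/(8n\omega_\gamma^2)$.

Let $Y'=b$ whenever the type of $X^n$ lies in some $\mathcal C_k$ with $k\in\mathcal K_b$, and let $Y'=Y$ otherwise. By the method of types [14, Ch. 11], the error of $Y'$ under $p_k$ is at most $(n+1)^Me^{-n(E_k+\gamma)}$.

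Given its type $\hat q$, an i.i.d. sample is uniform on the type class, whatever the source. This class has probability at least $(n+1)^{-M}$ under the source $\hat q$. So for $\hat q\in\mathcal C_k$, the conditional probability that $Y'\ne Y$ is at most $(n+1)^{-2}$. Thus $\mathbb P_q(Y'\ne Y)\le(n+1)^{-2}$ for every $q$, and
$$I_q(X^n;Y')\le I_q(X^n;Y)+H(Y\oplus Y')=I_q(X^n;Y)+O(n^{-2}\ln n).$$
Let $n\to\infty$ and then $\gamma\to0$. ∎

*Corollary 2.* Let $R=\pi/\sqrt{8c}<\omega$, and let $E^*>0$ be the value in (9). Take $\mathbf E=(E,0,\dots,0)$. If $E<E^*$, compactness gives $\omega_{\mathbf E}>R$. If $E>E^*$, move a minimizer in (9) slightly toward the corresponding $p_k$ along their arc. Since $D(\cdot\|p_1)$ is continuous, this shows $\omega_{\mathbf E}<R$. Theorem 2 settles both cases. ∎

## Appendix F: Proof of Theorem 3

*Converse.* We may assume $\omega_{\mathcal P}<\infty$. Take a unit-speed path from $p_1$ to $p_2$ in $\mathcal P$, of finite length $R$. Its score exists almost everywhere and has mean $0$ and variance $4$. The score is bounded by $B=2/\sqrt{q_{\min}}$, where $q_{\min}=\min_{q\in\mathcal P,\,x}q(x)>0$.

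It suffices to consider subsequences on which $v=(2n\max_{\mathcal P}I_q(X^n;Y))^{1/2}$ is bounded. Fix $\kappa>0$. The probability $g$ of the output $1$ is Lipschitz along the path. For large $n$, Lemma 3 gives $g'\le v(2\sqrt{g(1-g)}+\kappa)$ almost everywhere. By (11),
$$vR\ge\theta-\frac\pi2\kappa\ln(1+1/\kappa).$$
Let $n\to\infty$, then $\kappa\to0$ and $R\to\omega_{\mathcal P}$.

*Achievability.* Fix $0<R<R'<\omega_{\mathcal P}$. Let $K=\{\sqrt q:q\in\mathcal P\}\subset\mathbb R^M$, and let $K_\rho$ be its open $\rho$-neighborhood. Let $F_\rho$ be the Euclidean path distance from $\sqrt{p_1}$ within $K_\rho$.

For small $\rho$, we have $F_\rho(\sqrt{p_2})>R'$. Otherwise, the Arzelà–Ascoli theorem would give a connecting path in $K$ of length at most $R'$. The function $\min\{F_\rho,R'\}$ is locally $1$-Lipschitz on $K_\rho$. Extending it by zero and mollifying at a small scale gives a smooth, compactly supported $F$ with
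$$\|\nabla F\|\le1\text{ on }K,\qquad F(\sqrt{p_2})-F(\sqrt{p_1})>R .$$

Because the last inequality is strict, there is a smooth $\chi$, with values in a compact subset of $(0,\pi/2)$ and $|\chi'|\le\theta/R$, such that $\varphi(q)=\chi(F(\sqrt q))$ satisfies
$$\varphi(p_1)<\phi(\delta_0),\qquad\varphi(p_2)>\pi/2-\phi(\delta_1).$$
Publish $1$ with probability $\sin^2\varphi(\hat q)$, where $\hat q$ is the type of the sample. By the law of large numbers, the error constraints hold for large $n$.

Uniformly over $q\in\mathcal P$, Taylor's theorem gives
$$\varphi(\hat q)-\varphi(q)=\sum_xb_x\frac{\hat q(x)-q(x)}{2\sqrt{q(x)}}+O(\|\hat q-q\|^2),$$
where $b=\nabla(\chi\circ F)(\sqrt q)$ has norm at most $\theta/R$. The linear term has second moment at most $\|b\|^2/(4n)$.

On the range of $\chi$, we have $d(\sin^2\alpha\|\sin^2\alpha')=2(\alpha-\alpha')^2+O(|\alpha-\alpha'|^3)$. Since $\mathbb E_q\|\hat q-q\|^3=O(n^{-3/2})$,
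$$I_q(X^n;Y)\le\mathbb E_q\,d\big(\sin^2\varphi(\hat q)\,\|\,\sin^2\varphi(q)\big)\le\frac{\theta^2}{2nR^2}+O(n^{-3/2}).$$
Let $n\to\infty$ and then $R\uparrow\omega_{\mathcal P}$. ∎

## Appendix G: Proof of Theorem 4

The lower bound is (7) applied to a closest pair.

For the upper bound, assume as in Appendix C that all pairwise angles exceed $\omega$. Put $\Lambda=\ln(mT/\delta)$ and choose $a,h,\beta$ by (12), so that (13) holds. For $k<j$, take the arc estimate $\hat t_{kj}$ for $(\mathcal C_k,\mathcal C_j)$, and put $\hat t_{jk}=\omega-\hat t_{kj}$. Define
$$Z_k=\operatorname{smax}_{j\ne k}\hat t_{kj}.$$
Each $Z_k$ is $(h,\sigma)$-stable with $\sigma=e^\eta/(2\sqrt n(1-4\eta))$. On every dataset,
$$Z_j+Z_k\ge\omega\qquad(j\ne k).\tag{14}$$

Let $\zeta=e^{-2\Lambda}$, and define $G$ by (6) with $z_0=2a$, $g_0=\zeta$ and $v=\pi/(\omega-12a)$. Then $G$ reaches $1-\zeta$ no later than
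$$2a+\frac\pi{2v}+\frac{4\Lambda}\beta=\frac\omega2 .$$
Draw conditionally independent bits $Y_k$ with means $G(Z_k)$. Publish the least $k$ with $Y_k=0$, or publish $1$ if there is none.

Under $q\in\mathcal C_k$, Proposition 1 gives $Z_k\le2a$ except with probability at most $me^{-\Lambda/(2\eta)}\le m\zeta$. On this event, (14) gives $Z_j\ge\omega/2$ for all $j\ne k$. Then $Y_k$ is the only zero except with probability at most $m\zeta$. The total error is at most $2m\zeta\le\delta$.

By (14), on any dataset at most one index has $Z_k<\omega/2$. Use the first bound of Lemma 2 for that index and the second for all others. Relative entropy adds over the independent bits, so the mechanism that outputs the whole vector $(Y_k)$ has
$$\bar L\le2e^\eta\sigma^2\big(v^2+m\zeta\beta^2/4\big).$$
Since $me^{-\Lambda}\le1/T$ and $\beta\omega=\Lambda/\eta$,
$$m\zeta\beta^2\omega^2\le\frac{e^{-\Lambda}\Lambda^2}{T\eta^2}=\eta\Lambda e^{-\Lambda}\le\eta .$$
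As $v\omega\ge\pi$, it follows that $\bar L\le2e^{2\eta}\sigma^2v^2$. By (2) and data processing,
$$\omega\sqrt{2nL_n^{\rm id}}\le\frac{\pi e^{2\eta}}{(1-4\eta)(1-12\eta)}\le\frac\pi{1-18\eta}.\qquad∎$$
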